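\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title[Sharpness of the generalized Bakry--\'Emery criterion]{Sharpness of the Generalized Bakry--\'Emery Criterion via Pareto Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the coefficient $\frac18$ in Li's generalized Bakry--\'Emery criterion is the best dimension-free coefficient for every $\gamma\in(0,1)$. If it is replaced by a number below
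$c_n(\gamma)=\frac18-\frac{(2\gamma-1)^2}{4\gamma(2+(n+1)(1-\gamma))}$,
then Li's convergence rate, Log-Sobolev inequality and Talagrand inequality all fail for suitable metrics and densities on $S^n$, $n\geq3$. Conversely, once $n$ exceeds an explicit threshold depending on $\gamma$, all three hold on closed $n$-manifolds with the coefficient $c_n(\gamma)$. For every real coefficient, we also compute the exact dimension-free convergence rate of each power divergence between the Pearson and Kullback--Leibler divergences.
\end{abstract}
\keywords{Generalized Bakry--\'Emery criterion; Generalized Log-Sobolev inequality; Generalized Talagrand inequality; Beckner inequality; Optimal constant; Warped product.}
\maketitle

\section{Introduction}
The Bakry--\'Emery criterion \cite{BE} turns a pointwise curvature bound into a convergence rate for a diffusion process and into a Log-Sobolev inequality. Otto and Villani \cite{OV} interpreted it as a Hessian bound for the relative entropy in the Wasserstein density manifold, and derived the Talagrand inequality. Li \cite{Li} extended this picture to the transport metrics with mobility $\rho^\gamma$ studied in \cite{CLSS,DNS}. His criterion contains the term $\frac18\gamma(\gamma-1)\|\nabla\log\mu\|^2\mu^{\gamma-1}$, where $\mu$ is the reference density. This term has no classical counterpart, and it is absent from his criterion for the Poincar\'e inequality when $\gamma\in[0,1]$. The number $\frac18$ comes from completing a square after a nonnegative Hessian term has been discarded. One may therefore ask whether it can be lowered.

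In this paper, we answer this question for every $\gamma\in(0,1)$. Theorem \ref{thm1} gives an explicit lower bound $c_n(\gamma)$ for the coefficient in each dimension $n\geq3$, and shows that the bound is exact when $n\geq n_0(\gamma)$. The numbers $c_n(\gamma)$ tend to $\frac18$ as $n\to\infty$. Theorem \ref{thm2} gives the best dimension-free rate for every coefficient and every power divergence between those of Pearson and Kullback--Leibler. Corollary \ref{cor} shows that, even in a fixed dimension $n\geq 3$, the criterion gives no uniform hypercontractive bound in the sense of Nelson. The main examples are long thin spheres on which the radial coordinate has an approximately Pareto law.

The closest earlier work is \cite{Li}, which proves the sufficiency of $\frac18$ and gives no lower bound. The same generator appears in the study of Cauchy and convex measures. There, weighted versions of Beckner's inequality \cite{Beckner} are proved in \cite{BGS,GZ,Nguyen} for a restricted range of exponents. These results assume that $\mu^{\gamma-1}$ is uniformly convex, which is impossible on a closed manifold. We borrow three ideas. Firstly, power functions detect the continuous spectrum of Cauchy measures \cite{DM,Huguet}. Secondly, a weight can be realized by a warped product with small spherical fibers \cite{Lott}. Lastly, an interpolation inequality can be proved by applying Bochner's formula to its Euler--Lagrange equation \cite{BV,DEL,GS}. To reach the exact coefficient for $\gamma>\frac12$, we add a truncated integration by parts to this last method.

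The results are stated in section \ref{section2}. Section \ref{section3} contains the tools, which are a test function bound, a Bochner formula and two families of model manifolds. The theorems are proved in section \ref{section4}, and the remaining cases are discussed in section \ref{section5}.

\section{Main result}\label{section2}
Let $(M,(\cdot,\cdot))$ be a closed connected Riemannian manifold with volume form $dx$. Let $\mathcal P$ be the set of smooth positive probability densities on $M$. Fix $\mu\in\mathcal P$ and $\gamma\in(0,1)$. Following \cite{Li}, the {\em $\gamma$--drift diffusion process} has the generator
\begin{equation*}
L_\gamma\Phi=\mu^{-1}\nabla\cdot(\mu^\gamma\nabla\Phi),
\end{equation*}
and its density $\rho_t$ solves $\partial_t\rho_t=\nabla\cdot(\mu^\gamma\nabla\frac{\rho_t}{\mu})$. The {\em $\theta$--divergences} are
\begin{equation*}
\D_\theta(\rho\|\mu)=\frac{\int(\rho/\mu)^{2-\theta}\mu\, dx-1}{(1-\theta)(2-\theta)}\quad(0\leq\theta<1),\qquad \D_1(\rho\|\mu)=\int\rho\log\frac\rho\mu\, dx.
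\end{equation*}
The {\em $\gamma$--Fisher information}\footnote{This is the dissipation of $\D_\gamma$, which is the quantity used in the proofs of \cite{Li}. The displayed definition in the arXiv version of \cite{Li} has $\rho^\gamma$ in place of $\rho^{2-\gamma}$.} and the {\em $\gamma$--Wasserstein distance} are
\begin{align*}
\I_\gamma(\rho\|\mu)&=\int\|\nabla\log\frac\rho\mu\|^2\rho^{2-\gamma}\mu^{2\gamma-2}dx,\\
\W_\gamma(\rho,\mu)&=\inf\Big\{\int_0^1\Big(\int\|\nabla\Phi_t\|^2\nu_t^\gamma dx\Big)^{1/2}dt\colon \partial_t\nu_t+\nabla\cdot(\nu_t^\gamma\nabla\Phi_t)=0\Big\},
\end{align*}
where $\nu_t$ runs over piecewise smooth paths in $\mathcal P$ from $\rho$ to $\mu$. For $c\in\mathbb R$, define the tensor
\begin{equation*}
\K_c=\mu^{\gamma-1}\Ric-\frac1{\gamma-1}\Hess\mu^{\gamma-1}-\Delta\mu^{\gamma-1}+c\,\gamma(\gamma-1)\|\nabla\log\mu\|^2\mu^{\gamma-1},
\end{equation*}
in which scalars stand for multiples of the metric. The condition $\K_c\succeq\kappa$ becomes weaker as $c$ decreases. Theorem 1 of \cite{Li} states that if $\K_{1/8}\succeq\kappa>0$, then for all $\rho_0,\rho\in\mathcal P$ and $t\geq0$,
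\begin{equation}\label{three}
\begin{gathered}
\D_\gamma(\rho_t\|\mu)\leq e^{-2\kappa t}\D_\gamma(\rho_0\|\mu),\\
\D_\gamma(\rho\|\mu)\leq\frac1{2\kappa}\I_\gamma(\rho\|\mu),\qquad
\W_\gamma(\rho,\mu)^2\leq\frac2\kappa\D_\gamma(\rho\|\mu).
\end{gathered}
\end{equation}

Our first result concerns the smallest coefficient for which this remains true. Set
\begin{gather*}
c_n(\gamma)=\frac18-\frac{(2\gamma-1)^2}{4\gamma\big(2+(n+1)(1-\gamma)\big)},\\
n_0(\gamma)=\frac4\gamma-9\quad\text{if }\gamma\leq\frac12,\qquad
n_0(\gamma)=\frac{12(2\gamma-1)(5-3\gamma)^2}{\gamma(1-\gamma)^2}\quad\text{if }\gamma>\frac12.
\end{gather*}

\begin{theorem}[Optimal coefficient]\label{thm1}
Let $\gamma\in(0,1)$ and $n\geq3$.
\begin{itemize}
\item[(i)] If $c<c_n(\gamma)$, then there exist a smooth metric on $S^n$, a density $\mu\in\mathcal P$ and a constant $\kappa>0$, such that $\K_c\succeq\kappa$ and each of the three inequalities in \eqref{three} fails.
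\item[(ii)] Suppose that $n\geq n_0(\gamma)$. If $\dim M\leq n$ and $\K_{c_n(\gamma)}\succeq\kappa>0$, then all three inequalities in \eqref{three} hold.
\end{itemize}
\end{theorem}

\begin{example}[$\gamma=\frac12$]
Here $c_n=\frac18$, so Li's coefficient is optimal in every dimension $n\geq3$. The manifold in (i) is a thin cylinder $[1,R]\times S^{n-1}$ with two caps, and $\mu$ is proportional to $r^{-4}$ on the cylinder. For every other $\gamma$ and every fixed dimension, the coefficient $\frac18$ can be lowered, since (ii) may be applied with a larger $n$.
\end{example}

\begin{example}[$\frac13\leq\gamma\leq\frac12$]
Here $n_0(\gamma)\leq3$, so $c_n(\gamma)$ is the optimal coefficient for all $n\geq3$. For instance, it equals $\frac3{28}$ when $\gamma=\frac13$ and $n=3$.
\end{example}

\begin{remark}
Some restriction on $n$ is necessary in (ii). For fixed $n$, we have $c_n(\gamma)\to-\infty$ as $\gamma\to0$. On the other hand, Proposition \ref{periodic} gives counterexamples whenever $c<-\frac{\gamma}{(1-\gamma)(n-1)}$.
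\end{remark}

We next determine how much of the rate survives when the coefficient or the divergence is changed. For $\theta\in[0,1]$, let $\lambda(\theta)$ be the largest constant such that
\begin{equation*}
\D_\theta(\rho_t\|\mu)\leq e^{-2\lambda(\theta)t}\D_\theta(\rho_0\|\mu)\qquad\text{for all }\rho_0\in\mathcal P,\ t\geq0,
\end{equation*}
along the $\gamma$--drift diffusion process. Let $\tau$ be the largest constant such that $\tau\W_\gamma(\rho,\mu)^2\leq2\D_\gamma(\rho\|\mu)$ for all $\rho\in\mathcal P$.

\begin{theorem}[Optimal dimension-free rate]\label{thm2}
Let $\gamma\in(0,1)$, $\theta\in[0,1]$ and $c\in\mathbb R$. Then
\begin{equation*}
\inf\frac{\lambda(\theta)}\kappa=
\begin{cases}
\min\Big\{1,\ \dfrac{2(1-\theta)}{2-\theta}\Big(1+\dfrac{4c\gamma}{1-\gamma}\Big)\Big\}&\text{if }c\geq0,\\[6pt]
0&\text{if }c<0,
\end{cases}
\end{equation*}
where the infimum is over all $(M,\mu)$ of any dimension and all $\kappa>0$ with $\K_c\succeq\kappa$. If $c\leq\frac18$, then $\inf\tau/\kappa$ is given by the same formula with $\theta=\gamma$.
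\end{theorem}

\begin{example}[Li's criterion]
For $c=\frac18$, the criterion guarantees the full rate $\kappa$ for $\D_\theta$ exactly when $\theta\leq\gamma$. For $\theta>\gamma$, the best guaranteed rate is $\frac{(1-\theta)(2-\gamma)}{(2-\theta)(1-\gamma)}\kappa$.
\end{example}

\begin{example}[Pearson divergence]
The constant $\lambda(0)$ is the spectral gap of $-L_\gamma$. The bound $\lambda(0)\geq\kappa$ for $c=0$ is the Poincar\'e inequality in \cite[Corollary 3]{Li}. Theorem \ref{thm2} shows that no dimension-free bound remains for any $c<0$.
\end{example}

Last, the loss for the Kullback--Leibler divergence already occurs in a fixed dimension.

\begin{corollary}[No uniform Nelson hypercontractivity]\label{cor}
Let $\gamma\in(0,1)$ and $n\geq3$. There is a sequence of metrics and densities on $S^n$, with constants $\kappa>0$ and $\K_{1/8}\succeq\kappa$, along which
\begin{equation*}
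\frac{\lambda(1)}\kappa\to0,\qquad \|e^{tL_\gamma/\kappa}\|_{L^q(\mu)\to L^2(\mu)}\to\infty\quad\text{for all }t>0,\ q\in[1,2).
\end{equation*}
\end{corollary}

\section{Bochner formula and model manifolds}\label{section3}
This section prepares the tools for both directions of the theorems. We write
\begin{equation*}
a=\mu^{\gamma-1},\qquad s=\sqrt a,\qquad j=\frac\gamma{2(1-\gamma)}.
\end{equation*}
Then $\mu=a^{-2j-1}$, $\mu^\gamma=a^{-2j}$, and
\begin{equation*}
L_\gamma=a\Delta-2j(\nabla a,\nabla\,\cdot\,),\qquad \K_c=a\Ric+(2j+1)\Hess a-\Delta a-8jc\|\nabla s\|^2.
\end{equation*}
We denote the norm of $L^q(\mu\,dx)$ by $\|\cdot\|_q$, and the Dirichlet form by $\E(u)=\int\|\nabla u\|^2\mu^\gamma dx$.

\subsection{Convergence rates and test functions}
For $\theta\in[0,1)$, put
\begin{equation*}
k=k_\theta=\frac{2-\theta}{2(1-\theta)},\qquad q=q_\theta=2-\frac1k=\frac2{2-\theta}.
\end{equation*}
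In particular $k_\gamma=j+1$. If $\rho_t=u_t^q\mu$, then
\begin{equation*}
\D_\theta(\rho_t\|\mu)=\frac{kq^2}2\big(\|u_t\|_2^2-\|u_t\|_q^2\big),\qquad \frac d{dt}\D_\theta(\rho_t\|\mu)=-q^2\E(u_t).
\end{equation*}
By differentiation at $t=0$ and Gr\"onwall's inequality, $\lambda(\theta)$ is the largest $\lambda$ such that
\begin{equation}\label{beckner}
k\lambda\big(\|u\|_2^2-\|u\|_q^2\big)\leq\E(u)\qquad\text{for all smooth }u>0.
\end{equation}
In the same way, $\lambda(1)\int u^2\log u^2\,\mu\,dx\leq2\E(u)$ when $\|u\|_2=1$. For $\theta=\gamma$ we have $q^2\E(u_t)=\I_\gamma(\rho_t\|\mu)$. Hence each of the first two inequalities in \eqref{three} is equivalent to $\lambda(\gamma)\geq\kappa$.

We also recall from \cite{Li,OV} that
\begin{equation}\label{OV}
\tau\geq\lambda(\gamma).
\end{equation}
Indeed, the path $\rho_t$ has speed $\sqrt{\I_\gamma}\leq\I_\gamma/\sqrt{2\lambda(\gamma)\D_\gamma}=-\frac d{dt}\sqrt{2\D_\gamma/\lambda(\gamma)}$, and it converges smoothly to $\mu$.

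The next lemma bounds all these constants from above by a single test function.

\begin{lemma}[Test function bound]\label{test}
Let $u>0$ be smooth and nonconstant, with $a\|\nabla\log u\|^2\leq\Lambda$. For $q\in[1,2)$, put $\varrho_q=\|u\|_q/\|u\|_2<1$. Then, for $\theta\in[0,1)$,
\begin{gather*}
\lambda(\theta)\leq\frac\Lambda{k_\theta(1-\varrho_{q_\theta}^2)},\qquad
\tau\leq\frac\Lambda{k_\gamma(1-\varrho_{q_\gamma})^2},\\
\lambda(1)\leq\frac\Lambda{\log(1/\varrho_1)},\qquad
\|e^{tL_\gamma}\|_{L^q(\mu)\to L^2(\mu)}\geq\frac{e^{-t\Lambda}}{\varrho_q}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $\E(u)\leq\Lambda\|u\|_2^2$, so the first bound follows from \eqref{beckner}. If $\|u\|_2=1$, Jensen's inequality for the measure $u^2\mu\,dx$ gives $\int u^2\log u^2\,\mu\,dx\geq2\log(1/\varrho_1)$. Jensen's inequality for the spectral measure of $u$ gives $\|e^{tL_\gamma}u\|_2\geq e^{-t\E(u)}$. This proves the last two bounds.

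For the bound on $\tau$, take $k=k_\gamma$, $q=q_\gamma$, and normalize $\|u\|_q=1$. Let $\rho=u^q\mu$ and $\Psi=u^{1/k}=u^{2-q}$. Given a path $(\nu_t,\Phi_t)$ from $\rho$ to $\mu$, set $F(t)=\int\Psi\nu_t\,dx$. Then $F(0)=\|u\|_2^2=\varrho_q^{-2}$, and $F(1)\leq1$ because $2-q\leq q$. Since $\Psi^{2-\gamma}=u^{2(1-\gamma)}$, H\"older's inequality gives
\begin{equation*}
\int\|\nabla\Psi\|^2\nu_t^\gamma dx\leq\frac\Lambda{k^2}\int(\Psi\nu_t)^\gamma(u^2\mu)^{1-\gamma}dx\leq\frac\Lambda{k^2}F(t)^\gamma F(0)^{1-\gamma}.
\end{equation*}
Now $F'=\int(\nabla\Psi,\nabla\Phi_t)\nu_t^\gamma dx$ and $(1-\frac\gamma2)/k=1-\gamma$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\Big|\frac d{dt}F^{1-\gamma/2}\Big|\leq(1-\gamma)\sqrt\Lambda\,F(0)^{(1-\gamma)/2}\Big(\int\|\nabla\Phi_t\|^2\nu_t^\gamma dx\Big)^{1/2}.
\end{equation*}
Integrating in $t$ and using $F(0)^{\gamma/2-1}\leq\varrho_q$, we obtain
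\begin{equation*}
\W_\gamma(\rho,\mu)\geq\frac{\sqrt{F(0)}\,(1-\varrho_q)}{(1-\gamma)\sqrt\Lambda}.
\end{equation*}
The bound follows, since $\D_\gamma(\rho\|\mu)\leq\frac{F(0)}{(1-\gamma)(2-\gamma)}$.
\end{proof}

\subsection{Generalized Bochner formula}
Let $k\geq1$, and let $u>0$ be smooth and nonconstant. Define
\begin{gather*}
\Phi=u^{1/k},\qquad X=\nabla\Phi,\qquad H=\Hess\Phi,\qquad w=\Phi^{2k-2}\mu^\gamma,\\
P=\frac{\Phi L_\gamma u}{ku}=L_\gamma\Phi+(k-1)\frac{a\|X\|^2}\Phi.
\end{gather*}
Let $\av{\cdot}$ be the average for the probability measure proportional to $w\|X\|^2dx$. This measure is carried by the set $\{X\neq0\}$. On this set, put $N=X/\|X\|$ and
\begin{equation*}
y=\frac{s\|X\|}\Phi,\qquad z=(\nabla s,N),\qquad h=\frac{sH(N,N)}{\|X\|},\qquad m=\frac{s(\Delta\Phi-H(N,N))}{\|X\|}.
\end{equation*}
For $k=k_\gamma$, the identity in the next proof integrates to Li's Hessian formula \cite[Lemma 11]{Li} in the gradient direction.

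\begin{lemma}[Bochner inequality]\label{bochner}
Suppose that $n\geq2$, $\dim M\leq n$, $c\geq0$ and $\K_c\succeq\kappa$. Then
\begin{equation*}
\av{-\frac{(\nabla P,X)}{\|X\|^2}}\geq\kappa+\av Q,\qquad Q=h^2+\frac{m^2}{n-1}+(k-1)(y-z)^2+(8jc+1-k)z^2.
\end{equation*}
\end{lemma}

\begin{proof}
Consider the vector field $Y=aHX+(\nabla a,X)X-\|X\|^2\nabla a$. We use Bochner's formula $\nabla\cdot(HX)=\|H\|^2+(\nabla\Delta\Phi,X)+\Ric(X,X)$. The terms $H(X,\nabla a)$ cancel, and
\begin{equation*}
\nabla\cdot Y=a\|H\|^2+(\nabla(a\Delta\Phi),X)+(a\Ric+\Hess a-\Delta a)(X,X).
\end{equation*}
Next, $\nabla\log w=2(k-1)X/\Phi-2j\nabla a/a$. Hence
\begin{equation*}
(\nabla\log w,Y)=2(k-1)\frac{aH(X,X)}\Phi-2jH(X,\nabla a)+Z,
\end{equation*}
where $Z=\frac{2j}a\big(\|\nabla a\|^2\|X\|^2-(\nabla a,X)^2\big)\geq0$. In addition,
\begin{align*}
(\nabla P,X)={}&(\nabla(a\Delta\Phi),X)-2j\,\Hess a(X,X)-2jH(X,\nabla a)\\
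&+(k-1)\Big(\frac{2aH(X,X)}\Phi+(2yz-y^2)\|X\|^2\Big).
\end{align*}
Combining the three formulas gives
\begin{equation*}
\frac{\nabla\cdot(wY)}w-(\nabla P,X)=\K_0(X,X)+a\|H\|^2+(k-1)(y^2-2yz)\|X\|^2+Z.
\end{equation*}
On $\{X\neq0\}$ we have $\K_0(X,X)\geq(\kappa+8jcz^2)\|X\|^2$ and $a\|H\|^2\geq(h^2+\frac{m^2}{n-1})\|X\|^2$. On $\{X=0\}$ the right side reduces to $a\|H\|^2\geq0$. Integration against $w\,dx$ proves the lemma.
\end{proof}

\subsection{Warped products}
Let $n\geq3$. Consider a metric $dr^2+\varphi(r)^2g_{S^{n-1}}$ and a positive function $a=s(r)^2$. The tensor $\K_c$ is diagonal, with radial eigenvalue
\begin{equation}\label{radial}
\K^{\rm rad}=2ja''-(n-1)\frac{(a\varphi')'}\varphi-8jc(s')^2.
\end{equation}
In terms of $B=2ja'-(n-1)a\varphi'/\varphi$, this reads
\begin{equation}\label{riccati}
\K^{\rm rad}=B'-8jc(s')^2-\frac{(4js'-B/s)^2}{n-1}.
\end{equation}

We shall use two scalings. Firstly, the tangential eigenvalue of $\K_c$ is $(n-2)a/\varphi^2$ plus an expression in $a,a',a'',\varphi'/\varphi$ and $\varphi''/\varphi$. Thus replacing $\varphi$ by $\varepsilon\varphi$ does not change $\K^{\rm rad}$, and for small $\varepsilon$ it makes the tangential eigenvalue arbitrarily large on any compact interval where $\varphi>0$. Secondly, multiplying $\mu=a^{-2j-1}$ by a constant multiplies $a$ and $\K_c$ by one common factor. So we may normalize the mass of $\mu$ at the end of a construction.

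\begin{proposition}[Pareto spheres]\label{pareto}
Let $n\geq3$, $c\in\mathbb R$ and $\alpha>0$. Suppose that
\begin{equation*}
\kappa_\alpha:=\alpha-1-8jc-\frac{(4j+1-\alpha)^2}{n-1}>0.
\end{equation*}
Then for each $R\geq2$ there exist a smooth metric on $S^n$, a density $\mu\in\mathcal P$, a constant $\kappa>0$ and a smooth function $u>0$, such that
\begin{equation*}
\K_c\succeq\kappa,\qquad a\|\nabla\log u\|^2\leq\frac{\alpha^2}{4\kappa_\alpha}\kappa,\qquad \lim_{R\to\infty}\frac{\|u\|_q}{\|u\|_2}=0\quad\text{for all }q\in[1,2).
\end{equation*}
\end{proposition}

\begin{proof}
\textbf{Step 1: the middle part.} Let $b=\frac{4j+1-\alpha}{n-1}$. The pair $s=r$, $\varphi=r^b$ satisfies
\begin{equation*}
\K^{\rm rad}=4j-(n-1)b(b+1)-8jc=\kappa_\alpha,\qquad \mu\varphi^{n-1}=r^{-\alpha-1}.
\end{equation*}
We use this pair on $[1,R]$.

\textbf{Step 2: the ends.} We first build a right end attached at $r=1$. Let $t\in(0,\frac12)$. Continue $s$ smoothly to $r>1$, with $0\leq s'\leq1$ and with $s'=0$ for $r\geq1+t$. Continue $\varphi$ by the equation $\K^{\rm rad}=\kappa_\alpha$, which is linear in $\varphi$ by \eqref{radial}. In the form \eqref{riccati}, it is a Riccati equation for $B$ whose coefficients and initial value are bounded independently of $t$. Thus, for small $t$, the function $B$ stays finite on $[1,1+t]$, and $\varphi$ stays positive there. Beyond $1+t$, the function $a$ is constant and
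\begin{equation*}
\varphi''=-\beta\varphi,\qquad \beta=\frac{\kappa_\alpha}{(n-1)a}>0.
\end{equation*}
So $\varphi$ reaches a first zero, where we stop. A left end attached at $r=1$ is built in the same way.

The map $(s,\varphi)\mapsto(Rs(r/R),R^b\varphi(r/R))$ preserves both the equation $\K^{\rm rad}=\kappa_\alpha$ and the pair in Step 1. We use it to move the right end to $r=R$. The result is a smooth pair $(s,\varphi)$ on a compact interval, with $\K^{\rm rad}=\kappa_\alpha$ and $0\leq s'\leq1$. The function $\varphi$ vanishes exactly at the two endpoints.

\textbf{Step 3: the poles.} Fix a neighborhood of each endpoint on which $a$ is constant and $\varphi'\neq0$. Replace $\varphi$ by $\varepsilon\varphi$, keeping the name $\varphi$. For small $\varepsilon$, we have $\K_c\succeq\kappa_\alpha$ outside these neighborhoods. Inside each of them, the metric has the form
\begin{equation*}
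\frac{d\varphi^2}{F(\varphi^2)}+\varphi^2g_{S^{n-1}},\qquad F(x)=A-\beta x,
\end{equation*}
where $A>0$ is proportional to $\varepsilon^2$. We may assume $A<1$. Add to $F$ a smooth nonincreasing function which equals $1-A$ at $0$ and vanishes outside a small neighborhood of $0$. The new $F$ satisfies $F(0)=1$ and $F'\leq-\beta$. The first property makes the metric smooth at the pole. The radial and tangential sectional curvatures are $-F'(\varphi^2)$ and $(1-F(\varphi^2))/\varphi^2$, and both are at least $\beta$. Hence $\K_c=a\Ric\succeq\kappa_\alpha$ on these neighborhoods too. This modification decreases their volume.

\textbf{Step 4: the test function.} Let $u=s^{\alpha/2}$, which is constant near the poles. Then $a\|\nabla\log u\|^2=\frac{\alpha^2}4(s')^2\leq\frac{\alpha^2}4$. For $0\leq q\leq2$, up to the common factor $\varepsilon^{n-1}|S^{n-1}|$,
\begin{equation*}
\int u^q\mu\,dx=\int_1^Rr^{q\alpha/2-\alpha-1}dr+O(1)+O(R^{q\alpha/2-\alpha}).
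\end{equation*}
The last two terms are the nonnegative contributions of the ends. The right side stays between two positive constants when $q<2$, including the case $q=0$ of the total mass. It is at least $\log R$ when $q=2$. Normalizing $\mu$ completes the proof.
\end{proof}

For negative coefficients we also need a periodic model.

\begin{proposition}[Periodic cylinders]\label{periodic}
Let $n\geq3$ and $c<-\frac{2j}{n-1}$. There is a sequence of metrics and densities on $S^1\times S^{n-1}$, with constants $\kappa>0$ and $\K_c\succeq\kappa$, along which $\tau/\kappa\to0$ and $\lambda(\theta)/\kappa\to0$ for all $\theta\in[0,1]$.
\end{proposition}

\begin{proof}
Let $A=-8jc-\frac{16j^2}{n-1}>0$. For $s_0>1$, take
\begin{equation*}
s=s_0+\sin r,\qquad B=-\frac A2\sin r\cos r.
\end{equation*}
Then $(n-1)(\log\varphi)'=4js'/s-B/s^2$ is $\cos r$ times a function of $\sin r$. So $\varphi$ is $2\pi$-periodic. By \eqref{riccati},
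\begin{equation*}
\K^{\rm rad}=-\frac A2\cos2r+A\cos^2r+O(1/s_0)=\frac A2+O(1/s_0).
\end{equation*}
Fix $s_0$ large and shrink $\varphi$, so that $\K_c\succeq A/4$. This bound holds on $(\mathbb R/2\pi R\mathbb Z)\times S^{n-1}$ for every integer $R\geq1$. The function $u=2+\cos(r/R)$ satisfies $a\|\nabla\log u\|^2\leq(s_0+1)^2/R^2$.

Now normalize $\mu$. By periodicity, the angle $r/R$ becomes uniformly distributed as $R\to\infty$. Hence $\varrho_q$ tends to a limit smaller than $1$ for each $q\in[1,2)$, while $\Lambda/\kappa\to0$ in Lemma \ref{test}.
\end{proof}

\section{Proof}\label{section4}
\subsection{Sketch of proof}
The counterexamples follow from Lemma \ref{test} and a choice of $\alpha$ in Proposition \ref{pareto}. The lower bound in Theorem \ref{thm2} follows from Lemma \ref{bochner} along the diffusion, because $Q\geq0$ when $k\leq1+8jc$.

Theorem \ref{thm1}(ii) needs more, since $Q$ is indefinite when $k=k_\gamma$ and $c<\frac18$. We apply Lemma \ref{bochner} to a solution of a regularized Euler--Lagrange equation. For the critical Pareto sphere, the vector $(y,z,h,m)$ lies on a fixed line throughout the middle part. We expand $Q$ around this line. This leaves a positive form in the three transverse variables, a small cross term, and one further average, called $U$ below. The equation bounds $U$ from below, which settles $\gamma\leq\frac12$. A truncation bounds $U$ from above, which settles $\gamma>\frac12$.

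\subsection{Estimates at a critical point}
In this subsection, $k=k_\gamma=j+1$ and $q=q_\gamma\in(1,2)$. Define
\begin{equation*}
\delta=\frac{2(2j-1)}{n+3+4j},\qquad d=n+1+8j,\qquad \eta=\frac\delta{1+\delta}=\frac{2(2j-1)}d.
\end{equation*}
Then $1+\delta>0$, and
\begin{equation}\label{cn}
8jc_n(\gamma)=j-\Big(k+\frac{n-1}4\Big)\delta^2=\frac{(n+7)j-1}{n+3+4j}.
\end{equation}
The condition $n\geq n_0(\gamma)$ reads
\begin{equation}\label{n0}
j(n+5)\geq2\quad\text{if }j\leq\frac12,\qquad n\geq\frac{6(2j-1)(4j+5)^2}j\quad\text{if }j>\frac12.
\end{equation}
In particular, it implies $c_n(\gamma)>0$.

Since $q<2$, the strong maximum principle does not apply to the Euler--Lagrange equation of \eqref{beckner}. We regularize it as follows.

\begin{lemma}[Positive critical point]\label{critical}
If $\lambda(\gamma)<\kappa$, then there exist constants $\lambda<\kappa$ and $T_0,\varepsilon>0$, and a smooth nonconstant function $u>0$, such that
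\begin{equation}\label{EL}
-L_\gamma u=k(\lambda-T)u,\qquad T=\frac{T_0}{u^{1/k}+\varepsilon}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{beckner}, the infimum $J_0$ of $\E(u)+k\kappa\|u\|_q^2$ over $u\in H^1(M)$ with $\|u\|_2=1$ satisfies $J_0<k\kappa$. Define
\begin{equation*}
F(x)=\int_0^{|x|}\frac{qt}{t^{2-q}+\varepsilon}\,dt,\qquad J(u)=\E(u)+k\kappa\Big(\int F(u)\mu\,dx\Big)^{2/q}.
\end{equation*}
For $t>0$, we have $0\leq qt^{q-1}-F'(t)\leq q\varepsilon t^{2q-3}$. Since $0<2q-2<2$, both $\int F(u)\mu\,dx$ and $\frac1q\int uF'(u)\mu\,dx$ equal $\|u\|_q^q+O(\varepsilon)$, uniformly on $\{\|u\|_2=1\}$.

By Rellich's theorem, $J$ has a minimizer $u\geq0$ under the constraint $\|u\|_2=1$. We have $J(u)\leq J_0$, because $F(x)\leq|x|^q$. Since $J(1)\to k\kappa$ as $\varepsilon\to0$, the minimizer is nonconstant for small $\varepsilon$. Its Euler--Lagrange equation is \eqref{EL}, with $T_0=\kappa(\int F(u)\mu\,dx)^{2/q-1}\in(0,\kappa]$. Testing the equation with $u$ gives $k\lambda=J(u)+O(\varepsilon)$, so $\lambda<\kappa$ for small $\varepsilon$. Finally, $T$ is bounded. Elliptic regularity and the strong maximum principle show that $u$ is positive, and then that it is smooth.
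\end{proof}

Fix a smooth, positive and nonconstant solution of \eqref{EL}, and use the notation of Lemma \ref{bochner}. Split $T=T_1+T_2$, where
\begin{equation*}
T_1=-\Phi\frac{dT}{d\Phi}=\frac{\Phi T}{\Phi+\varepsilon}>0,\qquad T_2=\frac{\varepsilon T}{\Phi+\varepsilon}>0.
\end{equation*}
Equation \eqref{EL} says that $P=(T-\lambda)\Phi$. Therefore
\begin{equation}\label{gradP}
-\nabla P=(\lambda-T_2)X.
\end{equation}
On $\{X\neq0\}$, define
\begin{equation*}
\omega=z+h-y,\qquad \xi=h+m-4jz+(2j+1)y,\qquad U=\av{y\omega}.
\end{equation*}
The definition of $P$ gives $P/\Phi=y(h+m-4jz+jy)$. Hence
\begin{equation}\label{yxi}
y\xi=ky^2+T-\lambda.
\end{equation}
Each of $y,z,h,m$ becomes bounded after multiplication by $\|X\|$. So every quadratic expression in these variables has a finite average.

\begin{lemma}[Integration formulas]\label{ibp}
We have
\begin{gather}
\av{y\xi}=-2U,\qquad \av{T_1}=\av{\xi^2}+2kU,\label{two}\\
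U\leq\frac1{6k}\av{\xi^2+T_2}+\frac{2(4k+1)^2}{3k}\av{\omega^2}.\label{upper}
\end{gather}
\end{lemma}

\begin{proof}
For a Lipschitz function $G$, write $\dot G=s(\nabla G,N)$. Since $w\Phi X=\frac1k\mu^\gamma u\nabla u$ and $w\|X\|^2=\mu u^2y^2$, on $\{X\neq0\}$ we have
\begin{equation*}
\nabla\cdot(w\Phi X)=\mu u^2\Big(\frac P\Phi+ky^2\Big)=w\|X\|^2\frac\xi y,\qquad w\Phi(\nabla G,X)=w\|X\|^2\frac{\dot G}y.
\end{equation*}
Both left sides vanish almost everywhere on $\{X=0\}$, because $H=0$ almost everywhere on this set. The divergence theorem for $Gw\Phi X$ therefore gives
\begin{equation}\label{div}
\av{\frac{G\xi+\dot G}y}=0.
\end{equation}
For the smooth function $G=y^2=a\|X\|^2/\Phi^2$, we have $\dot G=2y^2\omega$. This proves the first identity in \eqref{two}. For $G=\lambda-T$, we have $\dot G=yT_1$, and $G=ky^2-y\xi$ by \eqref{yxi}. Thus $\av{ky\xi-\xi^2+T_1}=0$, which is the second identity.

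We next prove \eqref{upper}. Take $G=\min\{G_1,G_2\}$, where
\begin{equation*}
G_1=\frac{y^2}{8k},\qquad G_2=\frac{\lambda-ky^2}{2k}.
\end{equation*}
By \eqref{yxi}, $y\xi=T-2kG_2$. Almost everywhere on $\{G_2\leq G_1\}$, we have $\dot G=-y^2\omega$, and
\begin{equation*}
y\omega+\frac{G\xi+\dot G}y=\frac{G_2(T-2kG_2)}{y^2}\leq\frac T{8k}.
\end{equation*}
On $\{G_1<G_2\}$, we have $y\xi\leq T-y^2/4$, and
\begin{equation*}
y\omega+\frac{G\xi+\dot G}y\leq\Big(1+\frac1{4k}\Big)y\omega+\frac T{8k}-\frac{y^2}{32k}\leq\frac T{8k}+\frac{(4k+1)^2}{2k}\omega^2.
\end{equation*}
Taking averages and using \eqref{div} and \eqref{two}, we obtain
\begin{equation*}
U\leq\frac1{8k}\av{\xi^2+T_2}+\frac U4+\frac{(4k+1)^2}{2k}\av{\omega^2}.
\end{equation*}
This is \eqref{upper}.
\end{proof}

\begin{lemma}[Sign of the remainder]\label{sign}
If $n\geq\max\{3,n_0(\gamma)\}$ and $c=c_n(\gamma)$, then $\av{Q+T_2}\geq0$.
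\end{lemma}

\begin{proof}
Introduce the transverse variables
\begin{equation*}
v_1=h-\delta z,\qquad v_2=m-\frac{n-1}2\delta z,\qquad v_3=y-(1+\delta)z,
\end{equation*}
and the positive form $S=v_1^2+\frac{v_2^2}{n-1}+jv_3^2$. By the choice of $\delta$,
\begin{equation*}
\omega=v_1-v_3,\qquad \xi=v_1+v_2+(2j+1)v_3,\qquad \sigma:=\omega+\xi=2v_1+v_2+2jv_3.
\end{equation*}
Expand $Q$ in $v_1,v_2,v_3,z$. The coefficient of $z^2$ vanishes by \eqref{cn}, so $Q=S+\delta z\sigma$. We have $\delta z=\eta(y-v_3)$, and $\av{y\sigma}=-U$ by \eqref{two}. Hence
\begin{equation}\label{expand}
\av Q=\av{S-\eta v_3\sigma}-\eta U.
\end{equation}

\textbf{Case 1: $j\leq\frac12$.} Here $\eta\leq0$. Since $T_1>0$, \eqref{two} gives $2kU\geq-\av{\xi^2}$. Thus
\begin{equation*}
\av Q\geq\av{S-\frac{1-2j}{kd}\big(\xi^2-2kv_3\sigma\big)}.
\end{equation*}
By expansion and the Cauchy--Schwarz inequality,
\begin{align*}
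\xi^2-2kv_3\sigma&=(v_1+v_2)^2-2v_3(v_1-jv_2)+v_3^2\\
&\leq(v_1+v_2)^2+(v_1-jv_2)^2+2v_3^2\\
&\leq\big(n+1+j^2(n-1)\big)\Big(v_1^2+\frac{v_2^2}{n-1}\Big)+2v_3^2.
\end{align*}
We have $n+1+j^2(n-1)\leq k(n+1)\leq kd$. In addition, $\frac{2(1-2j)}{kd}\leq\frac{2(1-2j)}{n+1}\leq j$ by \eqref{n0}. Therefore $\av Q\geq0$.

\textbf{Case 2: $j>\frac12$.} Here $0<\eta<\frac12$. The Cauchy--Schwarz inequality gives
\begin{gather*}
v_3^2\leq\frac Sj,\qquad \omega^2\leq\frac kjS,\qquad \sigma^2\leq(n+3+4j)S\leq dS,\\
\xi^2\leq\Big(n+\frac{(2j+1)^2}j\Big)S\leq(d+3)S.
\end{gather*}
Substituting these bounds and \eqref{upper} into \eqref{expand}, we obtain
\begin{equation*}
\av Q+\frac\eta{6k}\av{T_2}\geq\Big(1-\eta\sqrt{\frac dj}-\frac{\eta(d+3)}{6k}-\frac{2\eta(4j+5)^2}{3j}\Big)\av S.
\end{equation*}
By \eqref{n0}, $jd\geq6(2j-1)(4j+5)^2$. We also have $(4j+5)^2\geq56(2j-1)$ and $d\geq8j$. Consequently,
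\begin{gather*}
\frac{\eta^2d}j=\frac{4(2j-1)^2}{jd}\leq\frac{2(2j-1)}{3(4j+5)^2}\leq\frac1{84}<\Big(\frac19\Big)^2,\\
\frac{\eta(d+3)}{6k}=\frac{(2j-1)(1+3/d)}{3(j+1)}\leq\frac23,\qquad
\frac{2\eta(4j+5)^2}{3j}=\frac{4(2j-1)(4j+5)^2}{3jd}\leq\frac29.
\end{gather*}
Since $\frac19+\frac23+\frac29=1$ and $\frac\eta{6k}\leq1$, the lemma follows.
\end{proof}

\subsection{Proof of the main results}
\begin{proof}[Proof of Theorem \ref{thm1}]
(i) Let $k=j+1$ and $\alpha=2k(1+\delta)>0$. Then $4j+1-\alpha=\frac{n-1}2\delta$. By \eqref{cn},
\begin{equation*}
\kappa_\alpha-\frac{\alpha^2}{4k}=j-8jc-\Big(k+\frac{n-1}4\Big)\delta^2=8j\big(c_n(\gamma)-c\big)>0.
\end{equation*}
In particular $\kappa_\alpha>0$. Proposition \ref{pareto} and Lemma \ref{test} give
\begin{equation*}
\limsup_{R\to\infty}\frac\tau\kappa\leq\frac{\alpha^2}{4k\kappa_\alpha}<1.
\end{equation*}
By \eqref{OV}, we have $\lambda(\gamma)\leq\tau<\kappa$ for large $R$. So all three inequalities fail.

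(ii) By \eqref{OV}, it suffices to prove $\lambda(\gamma)\geq\kappa$. Otherwise, Lemma \ref{critical} provides a nonconstant solution of \eqref{EL} with $\lambda<\kappa$. Since $c_n(\gamma)>0$, Lemma \ref{bochner} applies. Together with \eqref{gradP} and Lemma \ref{sign}, it gives
\begin{equation*}
\lambda\geq\kappa+\av{Q+T_2}\geq\kappa,
\end{equation*}
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
If $c<0$, apply Proposition \ref{periodic} with $n$ large. Now let $c\geq0$ and $k_*=1+8jc$. The claimed value is $\min\{1,k_*/k_\theta\}$ for $\theta<1$, and $0$ for $\theta=1$.

Firstly, we prove the lower bound. Suppose that $k=k_\theta\leq k_*$, so that $Q\geq0$ in Lemma \ref{bochner}. Along the diffusion, write $f=\rho_t/\mu=u^q=\Phi^{2k-1}$. Then $\partial_tf=L_\gamma f$ and $u^2=\Phi f$. Hence
\begin{equation*}
\frac d{dt}\E(u)=-2\int L_\gamma u\,\partial_tu\,\mu\,dx=-\frac{2k}q\int P\,L_\gamma f\,\mu\,dx=2k^2\int w(\nabla P,X)\,dx.
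\end{equation*}
Since $\E(u)=k^2\int w\|X\|^2dx$, Lemma \ref{bochner} gives $\frac d{dt}\E(u)\leq-2\kappa\E(u)$. Integrating $\frac d{dt}\D_\theta=-q^2\E(u)$ over $[0,\infty)$, we obtain \eqref{beckner} with $\lambda=\kappa$.

If $k_\theta>k_*$, we use the case just proved with $k=k_*$. Since $q_\theta>2-1/k_*$,
\begin{equation*}
\E(u)\geq k_*\kappa\big(\|u\|_2^2-\|u\|_{2-1/k_*}^2\big)\geq k_*\kappa\big(\|u\|_2^2-\|u\|_{q_\theta}^2\big).
\end{equation*}
Thus $\lambda(\theta)\geq k_*\kappa/k_\theta$. The lower bound for $\tau$ follows from \eqref{OV}.

Secondly, we prove the upper bound. Take $\alpha=2k_*$ in Proposition \ref{pareto}. As $n\to\infty$, we have $\kappa_\alpha\to k_*>0$ and $\alpha^2/(4\kappa_\alpha)\to k_*$. Let $R\to\infty$ and then $n\to\infty$ in Lemma \ref{test}. This gives
\begin{equation*}
\inf\frac{\lambda(\theta)}\kappa\leq\frac{k_*}{k_\theta}\quad(\theta<1),\qquad \inf\frac{\lambda(1)}\kappa=0,\qquad \inf\frac\tau\kappa\leq\frac{k_*}{k_\gamma}.
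\end{equation*}
For $c\leq\frac18$ we have $k_*\leq k_\gamma$, so the statement on $\tau$ is proved.

It remains to show that $\inf\lambda(\theta)/\kappa\leq1$. Take the round unit sphere with uniform $\mu$, for which $\K_c=(n-1)a$. In \eqref{beckner}, take $u=1+\varepsilon\psi$ with $\psi$ a coordinate function, and let $\varepsilon\to0$. This gives $\lambda(\theta)\leq na$. The ratio $\frac n{n-1}$ tends to $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $c=\frac18$ and $\alpha=4j+1$ in Proposition \ref{pareto}. Then $\kappa_\alpha=3j>0$ for every $n\geq3$. In Lemma \ref{test}, the ratio $\Lambda/\kappa=\alpha^2/(12j)$ is independent of $R$, while $\varrho_q\to0$ for each $q\in[1,2)$. The last two bounds of that lemma give the result.
\end{proof}

\section{Discussion}\label{section5}
For $\gamma\in(0,1)$, the gap between Li's criteria for the Poincar\'e and Log-Sobolev inequalities cannot be narrowed in a dimension-free way. The Poincar\'e inequality is determined by densities close to $\mu$. The Log-Sobolev and Talagrand inequalities also involve densities whose divergence is spread evenly over many scales of a Pareto tail, and these densities force the coefficient $\frac18$. In dimension $n$, the warping needed to produce the critical tail costs curvature. This cost is the difference $\frac18-c_n(\gamma)$, and it vanishes at $\gamma=\frac12$, where no warping is needed.

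Two cases are not settled here. For $3\leq n<n_0(\gamma)$, Theorem \ref{thm1} only places the optimal coefficient between $c_n(\gamma)$ and $c_{\lceil n_0(\gamma)\rceil}(\gamma)$, and we have not optimized $n_0(\gamma)$. For surfaces, our examples are unavailable, because a circle fiber has no curvature.

\section*{Notations}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Curvature tensor with coefficient $c$ & $\K_c$\\
Convergence rate of $\D_\theta$ & $\lambda(\theta)$\\
Talagrand constant & $\tau$\\
\hline
Diffusion coefficient & $a=s^2=\mu^{\gamma-1}$\\
Drift parameter & $j=\gamma/(2-2\gamma)$\\
Beckner exponents & $k_\theta=(2-\theta)/(2-2\theta)$, $q_\theta=2-1/k_\theta$\\
Dirichlet form & $\E$\\
Average with weight $w\|X\|^2dx$ & $\av{\cdot}$\\
\hline
Warping function & $\varphi$\\
Pareto exponent & $\alpha$\\
\hline
\end{tabular}
\end{center}

\end{document}
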